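\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}

\title{The price of imperfect explicit knowledge in PAC-Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Juba showed that every restriction-closed fragment of a proof system can use
imperfect rules at no cost in tractability, provided that the rules are
witnessed in partial examples. We ask whether this extends to $N$ rules that
are stated explicitly, each with a bound on its error. The task is to accept
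queries that have a proof whose premises have total error at most $\epsilon$,
and to reject queries that fail with probability noticeably above
$\alpha\epsilon$. We show that, up to polynomial factors,
$2^{\Theta(\sqrt{N/\alpha})}$ calls to the theorem prover are necessary and
sufficient for a black-box reduction. Without the black-box restriction, all
tractable restriction-closed fragments have randomized polynomial-time
algorithms, whether for $\alpha=1$ or merely for $\alpha=N^{1-\eta}$, if and
only if all disjoint NP pairs can be separated in randomized polynomial time.
If low-noise learning parity with noise is hard, the extension fails already
for degree-one polynomial calculus over $\F_2$.
\end{abstract}

\section{Introduction}

Valiant's PAC-Semantics~\cite{valiant} lets us reason with rules that are only
usually true. A classical proof from such rules is still good for something:
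its conclusion fails with probability at most the sum of the errors of its
premises. Juba~\cite{juba} showed that the premises need not even be written
down. His algorithm, DecidePAC, runs a classical theorem prover once on each of
a few partial examples, and thereby gains the use of any set of rules that is
visibly true in most of them. It also accepts explicit hypotheses, but it
treats these as a single block, and its conclusion is conditional on all of
them holding at once.

To see what this leaves out, consider a mechanic who has a log of past repairs
and a manual. The log records visible symptoms. The manual has ten thousand
rules about parts hidden inside the engine, each correct for $999$ engines in
$1000$. A diagnosis that uses ten rules from the manual, and a regularity seen
in $99\%$ of the log, is right at least $98\%$ of the time. Yet every engine
may violate some rule in the manual, so a conclusion conditional on the whole
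manual can be worthless. Nor can the mechanic recover the manual from the log,
which never mentions the hidden parts. She would like to pay only for the rules
that the diagnosis uses.

There is reason to hope that she can. Selecting the best premises is hard, but
DecidePAC avoids selection by solving a promise problem: it only distinguishes
queries with a good proof from queries that are \emph{actually} often false.
We grant the same promise here. Say that an algorithm has \emph{loss} $\alpha$
if it accepts queries having a proof of total error $\epsilon$ and rejects
queries whose error noticeably exceeds $\alpha\epsilon$. With $N$ stated rules,
loss $N+1$ is easy to obtain, and loss $1$ can be obtained by trying all $2^N$
subsets of the rules.

We determine how far Juba's reduction extends between these extremes.
Section~\ref{sec:bb} shows that a reduction which, like his, sees the query only
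through the prover needs $2^{\Omega(\sqrt{N/\alpha})}/\poly(N)$ calls, and gives
a reduction that matches this exponent up to a constant factor. Thus
polynomially many calls achieve loss of order $N/\log^2N$ and no better, while
loss $1$ takes about $2^{\Theta(\sqrt N)}$ calls. By contrast, if the same rules
were \emph{witnessed} in the examples with the stated probabilities, DecidePAC
would achieve loss $1$ with a number of calls independent of $N$.

Section~\ref{sec:wb} considers arbitrary algorithms. We show that the obstacle
persists for linear equations over $\F_2$, assuming that learning parity with
noise (LPN) is hard at low noise rates. We also identify the exact assumption
under which it persists for \emph{some} tractable restriction-closed fragment:
the existence of a disjoint NP pair that cannot be separated efficiently.
Section~\ref{sec:lp} gives a class of fragments, including resolution of small
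depth, for which one can do better than the black-box bound. We do not settle
the complexity for bounded-width or bounded-space resolution, sparse cutting
planes, or polynomial calculus over the rationals.

\paragraph{Relationship to other work.}
Two neighboring problems are known to be hard. Probabilistic satisfiability,
which underlies exact inference from probability bounds~\cite{nilsson}, is
NP-complete~\cite{gkp}. Approximating the least number of premises in a
derivation is hard as well~\cite{abmp,ds}. Neither result yields a lower bound
under our promise, which excuses the algorithm whenever the query is nearly
valid but has no cheap proof. Indeed, once the sample is drawn, both sides of
our promise have short certificates. We know of no earlier bounds for this
problem beyond the two easy ones above.

Later work on implicit learning admits stated probability bounds within the
sum-of-squares logic~\cite{jubasos,gjns}. Its guarantee covers bounds that have
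a low-degree derivation in that logic, whereas we ask for the union bound over
a classical proof in an arbitrary fragment. Query-driven
learning~\cite{jubaqd,gj} extracts explicit premises from the examples
themselves. The cryptographic lower bounds in~\cite{jubana} carry classical
non-automatizability results over to PAC-Semantics. In all of our lower bounds,
the classical problem is in polynomial time.

The exponent $\sqrt{N/\alpha}$ is familiar from the study of disjoint pairs of
sets, from Babai, Frankl and Simon~\cite{bfs} to the sharp bounds of Hunter,
Milojevi\'c, Sudakov and Tomon~\cite{hmst}. Those results concern the size of
cross-disjoint subfamilies of two given families. Our reduction must work with
unknown families, and at $\alpha=1$ only a small fraction of the pairs need be
disjoint. It combines random separation~\cite{ccc} with a variant of the
analytic-center cutting-plane method~\cite{gly}. The LPN argument adapts the two
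hybrid steps behind Alekhnovich's cryptosystem~\cite{alekhnovich}. The use of
list-decodable encodings of witnesses to create large gaps is due to
Umans~\cite{umans}; we apply it to both sides of a pair at once.

\section{Definitions and preliminaries}

For a vector $y$ and a set $F$ of indices, let $y(F)=\sum_{i\in F}y_i$, and let
$\one_F$ be the indicator vector of $F$.

\paragraph{Validity and partial examples.}
We use the framework of~\cite{juba,michael}. A formula is
\emph{$(1-\epsilon)$-valid} under a distribution $D$ on $\{0,1\}^n$ if it is
false with probability at most $\epsilon$. A \emph{masking process} $M$ replaces
some coordinates of $x\sim D$ by $*$, in a way that may be random and may depend
on $x$. The resulting partial assignment $\rho\sim M(D)$ is an \emph{example}.
The example is \emph{blank} if all coordinates are replaced.

Formulas are built from negation and threshold connectives
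$[\sum_ic_i\phi_i\ge b]$ with rational coefficients; these include AND and OR.
The \emph{restriction} $\phi|_\rho$ is computed from the leaves up. Variables
set by $\rho$ become constants. A connective becomes a constant if its constant
inputs determine its value, and otherwise those inputs are absorbed into $b$.
The formula is \emph{witnessed true} if $\phi|_\rho=1$. Restricting in two
stages gives the same formula as restricting all at once~\cite{juba}, and
$\phi|_\rho$ agrees with $\phi$ on every completion of $\rho$. In
Section~\ref{sec:lpn}, formulas are instead linear equations, and restriction is
substitution.

\paragraph{Fragments and provers.}
A \emph{fragment} is a restriction-closed set of proofs in a sound,
restriction-closed proof system. Here closure of the system means that $1$ is an
axiom and that each restricted inference is again an inference, possibly after
dropping premises. Write $\Gamma\vdash\varphi$ if the fragment contains a proof
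of $\varphi$ whose hypotheses lie in $\Gamma$. Closure of the set of proofs
gives the property on which DecidePAC rests: if $\Gamma\cup\Psi\vdash\varphi$
and all of $\Psi$ is witnessed true in $\rho$, then
$\Gamma|_\rho\vdash\varphi|_\rho$.

A \emph{prover} is a deterministic algorithm $A(\varphi,\Gamma)$ that accepts
when $\Gamma\vdash\varphi$ and rejects when $\Gamma\not\models\varphi$. This is
the limited decision problem of~\cite{juba}. A fragment is \emph{tractable} if
it has a polynomial-time prover.

\begin{definition}[Stated-rule problem with loss $\alpha\ge1$]
The input is a query $\varphi$, hypotheses $H$, rules $h_1,\dots,h_N$, bounds
$\epsilon_1,\dots,\epsilon_N\in[0,1]$, and $\epsilon,\gamma\in(0,1)$. The
algorithm can draw examples from $M(D)$, where each $h_i$ is
$(1-\epsilon_i)$-valid under $D$. Write $h_I=\{h_i:i\in I\}$. With probability
$2/3$, the algorithm must
\begin{itemize}
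\item accept if $H\cup h_I\cup\Psi\vdash\varphi$ for some $I\subseteq[N]$ and
set of formulas $\Psi$ with
\[
\sum_{i\in I}\epsilon_i+
\Pr_{\rho\sim M(D)}[\text{some member of $\Psi$ is not witnessed true}]
\le\epsilon;
\]
\item reject if $\Pr_D[H\wedge\neg\varphi]\ge\alpha(\epsilon+\gamma)$.
\end{itemize}
Polynomial time means polynomial in the input length and $1/\gamma$.
\end{definition}

For $N=0$ and $\alpha=1$ this is the problem solved by DecidePAC. Loss $N+1$ is
obtained by discarding the rules with $\epsilon_i>\epsilon$, adding the others
to $H$, and running DecidePAC. From now on $N\ge2$.

\paragraph{Passing to a sample.}
Draw $m=\lceil8N^2\gamma^{-2}\ln(10(N+1))\rceil$ examples $\rho^1,\dots,\rho^m$,
and let $x^1,\dots,x^m$ be the underlying assignments. Define
\[
F_j=\{i:h_i(x^j)=0\},\qquad B=\{j:x^j\models H\wedge\neg\varphi\},\qquad
A_j(T)=A\big(\varphi|_{\rho^j},(H\cup h_T)|_{\rho^j}\big).
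\]
Since $x^j$ is a countermodel,
\begin{equation}\label{eq:sound}
A_j(T)\text{ rejects whenever }j\in B\text{ and }T\cap F_j=\emptyset.
\end{equation}
The following polytope describes fractional choices of rules to use and
examples to give up:
\[
P_0=\Big\{(y,u)\in[0,1]^N\times[0,1]^m:\
\sum_i\epsilon_iy_i+\frac1m\sum_ju_j\le\epsilon+\frac\gamma4\Big\}.
\]

\begin{lemma}[The promise holds on the sample]\label{lem:sample}
With probability at least $0.9$, condition {\rm(Y)} holds in the accepting case
and condition {\rm(Z)} holds in the rejecting case.
\begin{itemize}
\item[\rm(Y)] There are $I,U$ with $(\one_I,\one_U)\in P_0$ and
$(H\cup h_I)|_{\rho^j}\vdash\varphi|_{\rho^j}$ for all $j\notin U$.
\item[\rm(Z)] $|B|\ge\alpha(\epsilon+3\gamma/4)m$, and each $i$ lies in at most
$(\epsilon_i+\frac{\gamma}{4N})m$ of the sets $F_j$.
\end{itemize}
If {\rm(Z)} holds, then for every $(y,u)\in P_0$ there is $j\in B$ with
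\begin{equation}\label{eq:miss}
y(F_j)+u_j\le(1-\gamma/4)/\alpha.
\end{equation}
\end{lemma}

\begin{proof}
For (Y), let $U$ index the examples in which $\Psi$ is not witnessed true. Each
condition follows if at most $N+1$ empirical frequencies deviate from their
means by at most $\gamma/(4N)$ in one direction. By Hoeffding's inequality,
each of these fails with probability at most $1/(10(N+1))$.

Under (Z), we have
$\frac1m\sum_{j\in B}(y(F_j)+u_j)\le\epsilon+\gamma/2$. So some $j\in B$ has
$y(F_j)+u_j\le\frac{\epsilon+\gamma/2}{\alpha(\epsilon+3\gamma/4)}$. This gives
\eqref{eq:miss}, because $|B|\le m$ forces $\epsilon+3\gamma/4\le1$.
\end{proof}

\section{Inferences from stated rules with a black-box prover}\label{sec:bb}

A reduction is \emph{black-box} if it works for every fragment and prover, and
learns about the query only through calls
$A(\varphi|_\rho,(H\cup h_T)|_\rho)$. It may choose $\rho$ and $T$ freely and
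adaptively, read the rest of the input, and compute without limit. DecidePAC is
a reduction of this kind.

\subsection{The lower bound}

\begin{theorem}[Stated rules require many calls]\label{thm:lower}
Let $1\le\alpha\le N/4$. Every black-box reduction with loss $\alpha$ makes at
least
\[
\frac{2^{\frac12\sqrt{N/\alpha}}}{6(N+1)}
\]
calls on some instance with $N$ rules, $N$ variables and $\gamma\ge1/N$, for a
fixed tractable fragment.
\end{theorem}

\begin{proof}
The fragment consists of one-step proofs of two kinds. From $0$, infer anything.
From a set of variables, infer any formula that is witnessed true when they are
set to $1$. A restriction either turns a premise into $0$ or leaves an
inference of the second kind, so the fragment is restriction-closed. Its prover
accepts if $0\in\Gamma$, and otherwise sets the variables that belong to
$\Gamma$ to $1$ and checks whether the query is witnessed true.

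Let $k=\lfloor\frac12\sqrt{N/\alpha}\rfloor$ and
$t=\lfloor N/k\rfloor\ge N/(2k)$. The variables are $w_1,\dots,w_N$, the rules
are $h_i=w_i$, $H$ is empty, and the examples are blank. Put $\epsilon_i=1/t$
and $\epsilon=\gamma=k/t$, so that
$\alpha(\epsilon+\gamma)\le4\alpha k^2/N\le1$. Choose a uniformly random
$k$-set $S$, and uniformly random pairwise disjoint $k$-sets $G_1,\dots,G_t$.
Define
\[
\varphi_0=\Big[\sum_iw_i\ge N/2\Big],\qquad
\varphi_+=\varphi_0\vee\bigwedge_{i\in S}w_i,\qquad
\varphi_-=\varphi_0\wedge\bigwedge_{j=1}^t\bigvee_{i\in G_j}w_i.
\]
With $D$ concentrated on the all-ones assignment, $\varphi_+$ must be accepted,
since $h_S\vdash\varphi_+$. With $D$ uniform on the assignments
$\one_{[N]\setminus G_j}$, each rule fails with probability at most $1/t$ and
$\varphi_-$ is always false. So $\varphi_-$ must be rejected.

These formulas have no negations or negative coefficients. Such a formula is
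witnessed true exactly when it is true on the completion by zeros. Hence a call
reveals at most the value of the query at one point $\one_T$. For a fixed $T$,
$\varphi_+$ differs from $\varphi_0$ only if $|T|<N/2$ and $S\subseteq T$, which
has probability at most $2^{-k}$. Likewise $\varphi_-$ differs from $\varphi_0$
only if $|T|\ge N/2$ and some $G_j$ misses $T$, which has probability at most
$t2^{-k}$.

Suppose the reduction makes at most $q$ calls. Fix its coins and run it on
$\varphi_0$ for at most $q$ calls. The run on $\varphi_+$ is identical except
with probability $q2^{-k}$, and the run on $\varphi_-$ is identical except with
probability $qt2^{-k}$. The two acceptance probabilities differ by at least
$1/3$, so $q\ge2^k/(3(t+1))$.
\end{proof}

\subsection{A matching reduction}

\begin{theorem}[The exponent is optimal]\label{thm:upper}
For $1\le\alpha\le N$ there is a black-box reduction with loss $\alpha$ that
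makes $2^{O(\sqrt{N/\alpha})}\poly(N,1/\gamma)$ calls. There is also one whose
total running time, on a tractable fragment, is $N^{O(\sqrt{N/\alpha})}$ times a
polynomial in the input length and $1/\gamma$.
\end{theorem}

We maintain a polytope that contains the point $(\one_I,\one_U)$ of (Y), if
there is one, and try to cut it down to nothing. Under (Z), every point violates
some inequality $y(F_j)+u_j\ge1$. The difficulty is that $F_j$ is hidden, and
both $F_j$ and $I$ may be large. We will choose a point of the polytope whose
coordinates give weights $\omega_i$ such that $F_j$ is small under $\omega$ and
$I$ is small under the reciprocal weights. The next lemma shows that this is
enough to find a cut.

\begin{lemma}[Finding a cut]\label{lem:cut}
Fix $j$, $y\in[0,1]^N$, an integer $K\ge1$, positive weights $\omega_i$, and
$\delta>0$. Call $I$ \emph{cheap} if $\sum_{i\in I}1/\omega_i\le2K$. There is a
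procedure that returns either nothing or a vector $a\in[0,1]^N$ of $\poly(N)$
bits, with the following properties.
\begin{enumerate}
\item If $I$ is cheap and $A_j$ accepts every superset of $I$, then any returned
vector has $a(I)\ge1$.
\item If $\omega(F)\le2K$ and $A_j$ rejects every set disjoint from $F$, then
with probability $1-\delta$ a vector with $a\cdot y\le y(F)$ is returned.
\end{enumerate}
One implementation makes $\lceil e^{4K}(N+\ln\frac1\delta)\rceil$ calls. Another
makes $N^{O(K)}$ calls and solves $N^{O(K)}$ linear programs, each with $N$
variables and $N^{O(K)}$ constraints.
\end{lemma}

\begin{proof}
\emph{First implementation.} Call $A_j$ on the stated number of random sets $T$,
each containing $i$ independently with probability $p_i=\omega_i/(1+\omega_i)$.
A cheap set \emph{survives} if it is contained in no rejected $T$. Minimize
$a\cdot y$ over $a\in[0,1]^N$ subject to $a(I)\ge1$ for all survivors $I$, and
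return an optimal vertex if the program is feasible. A set as in property~1
always survives, so that property holds.

For property~2, note that $p_i\ge e^{-1/\omega_i}$ and
$1-p_i\ge e^{-\omega_i}$. If $I$ is cheap and disjoint from $F$, then each $T$
contains $I$ and misses $F$ with probability at least $e^{-4K}$, and such a $T$
is rejected. So $I$ survives with probability at most $\delta e^{-N}$. By a
union bound, with probability $1-\delta$ every survivor meets $F$, and then
$a=\one_F$ is feasible.

\emph{Second implementation.} Let $L=\{i:\omega_i\le1\}$. For each
$G\subseteq[N]\setminus L$ with $|G|\le2K$, minimize $a\cdot y$ over
$a\in[0,1]^N$ subject to $a_i=1$ for $i\in G$ and
\[
a(J)\ge1\quad\text{for all $J\subseteq L$ with $|J|\le2K$ such that $A_j$
accepts }J\cup\big([N]\setminus(L\cup G)\big).
\]
Return the best optimal vertex found. If $I$ is as in property~1, then
$|I\cap L|\le2K$. Either $I$ meets $G$, or the set tested for $J=I\cap L$
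contains $I$ and is accepted. In both cases $a(I)\ge1$. If $F$ is as in
property~2, then $G=F\setminus L$ has size at most $2K$. For this $G$, an
accepted set must meet $F$, and can do so only within $J$. So $a=\one_F$ is
feasible.

In both implementations the constraints have coefficients in $\{0,1\}$, so the
vertices have $\poly(N)$ bits.
\end{proof}

To choose the point, we use a piecewise linear substitute for the logarithm.
Let $f:[0,1]\to\mathbb R$ be continuous, with $f(0)=0$ and slope $N^2/t$ on
$[(t-1)/N^2,t/N^2]$ for $t=1,\dots,N^2$. Then $f$ is concave and $f(1)\le2N$.
Every one-sided slope $\sigma$ of $f$ at a point $z$ satisfies
\begin{equation}\label{eq:slope}
z\le1/\sigma\le z+N^{-2}.
\end{equation}
For $v=(y,u)$, let
\[
\Phi(v)=\sum_{i=1}^Nf(y_i)-\frac{\|v\|_2^2}{N+m}.
\]
Maximizing $\Phi$ over a polytope is a convex quadratic program, which can be
solved exactly in polynomial time~\cite{ktk}.

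\begin{lemma}[The center makes every candidate cheap]\label{lem:center}
Let $v=(y,u)$ maximize $\Phi$ over a polytope $P\subseteq P_0$. If
$(\one_I,\one_U)\in P$, then $\sum_{i\in I}1/(y_i+N^{-2})\le2N$.
\end{lemma}

\begin{proof}
The one-sided derivative of $\Phi$ at $v$ toward $v^*=(\one_I,\one_U)$ is at
most $0$. By \eqref{eq:slope}, the term $f(y_i)$ contributes at least
$1/(y_i+N^{-2})-1$ if $i\in I$, and at least $-1$ otherwise. The quadratic term
contributes $-2v\cdot(v^*-v)/(N+m)\ge-1/2$, since $z(1-z)\le1/4$. So the sum in
the statement is at most $N+1/2$.
\end{proof}

\begin{algorithm}[t]
\DontPrintSemicolon
Draw $m$ examples; set $P\leftarrow P_0$ and
$K\leftarrow\lceil\sqrt{N/\alpha}\,\rceil$.\;
\While{$P\neq\emptyset$}{
Let $(y,u)$ maximize $\Phi$ over $P$, and set
$\omega_i\leftarrow(N/K)(y_i+N^{-2})$.\;
Run the procedure of Lemma~\ref{lem:cut} for each $j\in[m]$.\;
\eIf{some $j$ returns a vector $a$ with $a\cdot y+u_j\le1-\gamma/4$}{
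$P\leftarrow\{(y',u')\in P:a\cdot y'+u'_j\ge1\}$\;
}{\Return{Accept}\;}
}
\Return{Reject}\;
\caption{DecideStated}\label{alg}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We analyze Algorithm~\ref{alg}, beginning with the number of rounds. Let $v,v'$
be consecutive maximizers. The new constraint has a normal vector of squared
length at most $N+1$, and $v$ violates it by at least $\gamma/4$. So
$\|v-v'\|_2^2\ge\gamma^2/(16(N+1))$. Since $v'$ was feasible when $v$ was
chosen, strong concavity gives
\[
\Phi(v')\le\Phi(v)-\|v-v'\|_2^2/(N+m).
\]
As $-1\le\Phi\le2N^2$, there are at most $r=\poly(N,1/\gamma)$ rounds. Use
$\delta=1/(10r)$ in Lemma~\ref{lem:cut}. Its two implementations give the two
resource bounds.

Suppose (Y) holds. We claim that $(\one_I,\one_U)$ stays in $P$. While it does,
$I$ is cheap by Lemma~\ref{lem:center}. A cut with $j\in U$ holds at this point
trivially. A cut with $j\notin U$ holds by property~1, because $A_j$ accepts
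every superset of $I$. Thus $P$ is never empty, and the algorithm accepts.

Suppose (Z) holds. In each round, take $j\in B$ as in \eqref{eq:miss}. Then
\[
\omega(F_j)\le\frac NK\Big(\frac1\alpha+\frac1N\Big)\le\frac{2N}{\alpha K}\le2K.
\]
By \eqref{eq:sound} and property~2, with probability $1-\delta$ this $j$ returns
a vector with $a\cdot y+u_j\le y(F_j)+u_j\le1-\gamma/4$. So with probability
$0.9$ no round accepts. With Lemma~\ref{lem:sample}, the algorithm is correct
with probability at least $0.8$.
\end{proof}

\section{Tractable fragments for which stated rules are hard}\label{sec:wb}

An algorithm that could read the queries in Theorem~\ref{thm:lower} would tell
them apart at once. We now turn to lower bounds against all algorithms.

\subsection{Degree-one polynomial calculus over $\F_2$}\label{sec:lpn}

In this fragment, formulas are linear equations over $\F_2$ and proofs take
linear combinations. Substitution preserves linear combinations, so the
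fragment is restriction-closed. Gaussian elimination is a prover for it.

The problem $\mathrm{LPN}(d,\mu)$ is to distinguish $(X,Xs+e)$ from $(X,v)$.
Here $X\in\F_2^{3d\times d}$, $s\in\F_2^d$ and $v\in\F_2^{3d}$ are uniform, and
the entries of $e$ are independently $1$ with probability $\mu$. We call it
\emph{hard} if no randomized polynomial-time algorithm has advantage
$1/\poly(d)$.

\begin{theorem}[Reduction from LPN]\label{thm:lpn}
Let $d$ be sufficiently large, $N=3d$, $\alpha\ge1$, and
\[
\frac{6\ln N}{d}\le\mu\le\frac1{5\sqrt{\alpha N}}.
\]
Suppose the stated-rule problem with loss $\alpha$ for this fragment can be
solved in time $t$ on instances with $N$ rules, $2d$ variables, $H=\emptyset$
and $\gamma\ge1/N$. Then $\mathrm{LPN}(d,\mu)$ can be solved with advantage
$\Omega(1/d)$ in time $t\cdot\poly(d)$.
\end{theorem}

\begin{proof}
A matrix $C\in\F_2^{N\times2d}$ and a vector $b\in\F_2^{2d}$ define an instance
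with rules $[(Cx)_i=0]$, query $[b\cdot x=0]$, and blank examples. Put
$\epsilon_i=6\mu$ and $\epsilon=\gamma=12\mu^2N$. Then $\gamma\ge1/N$ and
$\alpha(\epsilon+\gamma)\le24/25$. Consider three distributions of $(C,b)$, in
which $e$ and $E$ have independent entries of mean $\mu$.
\begin{itemize}
\item[$\mathcal D_+$:] $C$ is uniform and $b=C^{\mathsf T}e$.
\item[$\mathcal D_0$:] $C$ and $b$ are uniform and independent.
\item[$\mathcal D_-$:] $C=[X\mid XS+E]$, where $X\in\F_2^{N\times d}$,
$S\in\F_2^{d\times d}$ and $b$ are uniform and independent.
\end{itemize}

Under $\mathcal D_+$, the query is the sum of the rules in the support of $e$.
With probability $1-o(1)$ there are at most $2\mu N$ of these, and their total
error is at most $\epsilon$. Taking $D$ concentrated on $x=0$ gives an instance
that must be accepted.

Under $\mathcal D_-$, for $j\in[d]$ let $x^{(j)}$ be the $j$th column of $S$
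followed by the $j$th unit vector. Then $Cx^{(j)}$ is the $j$th column of $E$.
The $x^{(j)}$ are linearly independent, so the bits $b\cdot x^{(j)}$ are uniform
and independent. Hence $J=\{j:b\cdot x^{(j)}=1\}$ has size at least $d/3$ with
probability $1-o(1)$. By the Chernoff bound, every row of $E$ has at most
$2\mu d$ ones, except with probability $Ne^{-\mu d/3}\le1/N$. When both events
hold, let $D$ be uniform on $\{x^{(j)}:j\in J\}$. Each rule fails with
probability at most $6\mu$, and the query always fails. This instance must be
rejected.

Blank examples can be supplied without knowing $D$. So the algorithm
distinguishes $\mathcal D_+$ from $\mathcal D_-$ with advantage $1/3-o(1)$. It
remains to connect these distributions by $d+1$ steps, each simulated from an
LPN challenge $(X,v)$.

The first step leads from $\mathcal D_+$ to $\mathcal D_0$. The matrix $X$ has
rank $d$ except with probability $2^{-\Omega(d)}$. Choose $C$ uniformly among
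the matrices of rank $2d$ with $C^{\mathsf T}X=0$, and set $b=C^{\mathsf T}v$.
By symmetry, $C$ is uniform among matrices of full rank, and hence
$2^{-\Omega(d)}$-close to uniform. If $v=Xs+e$ then $b=C^{\mathsf T}e$. If $v$
is uniform, then $b$ is uniform and independent of $C$.

The other $d$ steps lead from $\mathcal D_0$ to $\mathcal D_-$ by changing the
last $d$ columns of $C$ one at a time. To simulate a step, use $X$ for the first
$d$ columns, use $v$ for the column being changed, and sample the rest. Choosing
one of the $d+1$ steps at random, and negating the output for the last $d$ of
them, gives advantage $\Omega(1/d)$.
\end{proof}

\begin{corollary}[Stated linear equations over $\F_2$]
For this fragment:
\begin{enumerate}
\item If $\mathrm{LPN}(d,1/(9\sqrt d))$ is hard, then no randomized
polynomial-time algorithm has loss $1$.
\item If $\mathrm{LPN}(d,d^{-c})$ is hard for every $c\in(1/2,1)$, then none has
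loss $N^{1-\eta}$, for any fixed $\eta\in(0,1)$.
\item Suppose that, for $d^{-1+\Omega(1)}\le\mu\le d^{-1/2}$, advantage
$\Omega(1/d)$ requires time $2^{\Omega(\mu d)}$. Then loss
$\alpha\le N^{1-\eta}$ requires time $2^{\Omega(\sqrt{N/\alpha})}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:lpn} with $\alpha=1$, with $\alpha=d^{2c-1}/75$, and with
$\mu=\Theta(1/\sqrt{\alpha N})$, respectively.
\end{proof}

The first noise rate is of the order used in Alekhnovich's cryptosystem. Under
the third assumption, the running time in Theorem~\ref{thm:upper} is optimal up
to a factor of $O(\log N)$ in the exponent.

\subsection{The exact assumption needed}

A \emph{disjoint NP pair}~\cite{gs} is a pair $(\cY,\cZ)$ of disjoint languages
in NP. We call it \emph{separable} if a randomized polynomial-time algorithm
accepts the members of $\cY$ and rejects those of $\cZ$, each with probability
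$2/3$. An inseparable pair exists if
$\mathrm{NP}\cap\mathrm{coNP}\not\subseteq\mathrm{BPP}$, and in particular if
factoring has no randomized polynomial-time algorithm.

\begin{theorem}[When stated rules preserve tractability]\label{thm:pairs}
The following are equivalent.
\begin{enumerate}
\item Every disjoint NP pair is separable.
\item Every tractable fragment has a randomized polynomial-time algorithm for
the stated-rule problem with loss $1$.
\item Every tractable fragment has such an algorithm with loss $N^{1-\eta}$, for
some $\eta\in(0,1)$ that may depend on the fragment.
\end{enumerate}
\end{theorem}

We will encode a witness for $\cY$ as a small set of rules that proves the
query, and a witness for $\cZ$ as a small set of rules that a countermodel
violates. A prover is handed a set of rules, and either that set or its
complement has size at most $N/2$. The following lemma, proved in
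Appendix~\ref{app}, lets the prover decode from whichever is smaller.

\begin{lemma}[Sparse encodings]\label{lem:code}
For every even $s\ge2$ and every $\ell\ge1$ there is a power of two
$q\le32(24s\ell)^s$ with the following property. Let $k=q^2$, $\Lambda=q^{s/2}$
and $N=k\Lambda$. There are $k$-sets $S_{x,r}\subseteq[N]$, indexed by
$x\in\{0,1\}^\ell$ and $r\in\F_\Lambda$, such that:
\begin{enumerate}
\item for each $x$, the sets $S_{x,r}$ partition $[N]$;
\item in deterministic time $N^{O(1)}$, with exponent independent of $s$, one
can compute any $S_{x,r}$, and can list all $(x,r)$ with $S_{x,r}\subseteq T$
for any given $T$ of size at most $N/2$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
$(1\Rightarrow2)$. Consider two properties of an input together with its $m$
examples. The first is that some $(\one_I,\one_U)\in P_0$ makes $A_j(I)$ accept
for all $j\notin U$. The second is that the examples have completions satisfying
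(Z) with $\alpha=1$. Both are in NP. If both held, \eqref{eq:miss} would give
$j\in B\setminus U$ with $I\cap F_j=\emptyset$, contradicting \eqref{eq:sound}.
So they form a disjoint pair. By Lemma~\ref{lem:sample}, a separator for it,
with its error reduced by repetition, solves the stated-rule problem.

$(2\Rightarrow3)$ is immediate.

$(3\Rightarrow1)$. Fix a disjoint NP pair $(\cY,\cZ)$. By padding, assume that
witnesses of both kinds for a string $v$ have the same length $\ell$, where
$|v|\le\ell\le\poly(|v|)$.

\emph{The queries.} For each $v$ and even $s$, take the sets of
Lemma~\ref{lem:code}. The Cook--Levin construction gives, in time $N^{O(1)}$, a
CNF $\chi$ on variables $w_1,\dots,w_n$, $n\ge N$, with the following property.
An assignment to $w_1,\dots,w_N$ extends to a model of $\chi$ exactly when it
vanishes on $S_{z,r}$ for some $r$ and some witness $z$ for $v\in\cZ$. Let $c$
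be a positive integer that encodes $(v,1^s)$, padded to at least $N$ bits, and
put
\[
\varphi_{v,s}=\Big[c\cdot(\neg\chi)+\sum_{i=1}^n2^{-i}w_i\ge1\Big].
\]
This formula is equivalent to $\neg\chi$, so it is a tautology when $v\in\cY$.
The coefficients serve to make its restrictions recognizable. A nonconstant
restriction has the form
\[
\Big[c\cdot(\neg\chi)|_\rho+\sum_{i:\rho_i=*}2^{-i}w_i\ge
1-\sum_{i:\rho_i=1}2^{-i}\Big],
\]
from which $v$, $s$ and $\rho$ can be read. Thus we can test whether a formula
is such a restriction by reading off these values and recomputing it. The
padding makes this test polynomial in the length of the formula.

\emph{The fragment.} Proofs have one step. The formula $1$ is an axiom, and
anything follows from $0$. In addition, let $x$ be a witness for $v\in\cY$, and
let $\rho$ set no variable indexed by $S_{x,0}$ to $0$. Then
$\varphi_{v,s}|_\rho$ follows from $\{w_i:i\in S_{x,0},\ \rho_i=*\}$. This rule
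is sound, since its conclusion is a tautology. A further restriction either
turns a premise into $0$ or gives the same rule for an extension of $\rho$. So
the fragment is restriction-closed.

\emph{The prover.} On input $(\varphi,\Gamma)$, accept if $\varphi=1$ or
$0\in\Gamma$. Otherwise, reject unless $\varphi$ is a nonconstant restriction
$\varphi_{v,s}|_\rho$, since nothing else has a proof. In the remaining case let
\[
T=\{i\in[N]:\rho_i=1,\text{ or }\rho_i=*\text{ and }w_i\in\Gamma\}.
\]
We make two observations.
\begin{itemize}
\item[(a)] $\Gamma\vdash\varphi$ if and only if $S_{x,0}\subseteq T$ for some
witness $x$ for $v\in\cY$.
\item[(b)] If $\Gamma\not\models\varphi$, then $S_{z,r}\subseteq[N]\setminus T$
for some $r$ and some witness $z$ for $v\in\cZ$.
\end{itemize}
The first is the definition of the fragment. For the second, take a
countermodel and overwrite the variables set by $\rho$ with their values in
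$\rho$. The result satisfies $\chi$ and is $1$ on $T$.

If $|T|\le N/2$, decode $T$ by Lemma~\ref{lem:code}, and accept exactly when a
witness as in (a) is found. If $|T|>N/2$, decode $[N]\setminus T$, and reject
exactly when a witness as in (b) is found. In the latter case, provable queries
are accepted because then $v\in\cY$, so there is no witness for $v\in\cZ$. Hence
the fragment is tractable.

\emph{The separator.} Let $\eta$ be as in statement~3 for this fragment. Fix an
even $s\ge8$ with $(s-6)/(s+4)\ge1-\eta$. Then $N=\poly(|v|)$, and
\[
\frac{\Lambda}{2k}\ge q^{s/2-3}=N^{(s-6)/(s+4)}\ge N^{1-\eta}.
\]
Given $v$, run the assumed algorithm on the query $\varphi_{v,s}$, with
$H=\emptyset$, rules $w_1,\dots,w_N$, bounds $\epsilon_i=1/\Lambda$,
$\epsilon=\gamma=k/\Lambda$, and blank examples.

If $v\in\cY$ has witness $x$, take $I=S_{x,0}$ and let $D$ be concentrated on
the all-ones assignment. The instance must be accepted. If $v\in\cZ$ has witness
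$z$, let $D$ choose $r$ uniformly and extend $\one_{[N]\setminus S_{z,r}}$ to a
model of $\chi$. Each rule fails with probability exactly $1/\Lambda$, and the
query fails with probability $1\ge N^{1-\eta}(\epsilon+\gamma)$. The instance
must be rejected. So the pair is separable.
\end{proof}

\section{Fragments that escape the black-box bound}\label{sec:lp}

Stated rules are harmless when the prover, viewed as a function of the set of
rules, is a small monotone \emph{formula}. The proof uses the known translation
of monotone formulas into linear programs~\cite{balas,hrubes,gjw}.

\begin{proposition}[Monotone formulas as provers]\label{prop:lp}
Suppose that, from the input and any $\rho$, one can build in time $t$ an AND/OR
formula $g_\rho$ on variables $z_1,\dots,z_N$ and constants, such that
$g_\rho(\one_T)=1$ when $(H\cup h_T)|_\rho\vdash\varphi|_\rho$, and
$g_\rho(\one_T)=0$ when $(H\cup h_T)|_\rho\not\models\varphi|_\rho$. Then loss
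$1$ can be achieved in time polynomial in $t$, the input length and $1/\gamma$.
\end{proposition}

\begin{proof}
Assign to each formula $g$ a cone $C_g$ of nonnegative vectors
$(y,\tau)\in\mathbb R^N\times\mathbb R$. A variable $z_i$ imposes $y_i\ge\tau$,
the constant $0$ imposes $\tau=0$, and the constant $1$ imposes nothing. An AND
takes the intersection of its children's cones, and an OR takes their Minkowski
sum. With $N+1$ auxiliary variables per subformula, $C_g$ is described by a
linear program of polynomial size.

Induction on $g$ gives three facts. First, $(y,0)\in C_g$ for all $y\ge0$.
Second, $g(\one_I)=1$ implies $(\one_I,1)\in C_g$. Third, if
$g(\one_{[N]\setminus F})=0$, then $y(F)\ge\tau$ throughout $C_g$: at an AND,
use a false child, and at an OR, add the inequalities of all the children.

Accept if some $(y,u)\in P_0$ has $(y,1-u_j)\in C_{g_{\rho^j}}$ for all $j$.
Under (Y), the first two facts show that $(\one_I,\one_U)$ is such a point.
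Under (Z), the third fact would give $y(F_j)+u_j\ge1$ for all $j\in B$,
contradicting \eqref{eq:miss}.
\end{proof}

For example, suppose that $\varphi$ is a DNF, that the hypotheses and rules are
clauses, and that proofs are resolution refutations of depth at most $d$, not
counting weakening. For a clause $C$, let $g(C,0)$ be $1$ if $C$ contains a
clause of $(H\wedge\neg\varphi)|_\rho$. Otherwise let it be the OR of those
$z_i$ for which $C$ contains $h_i|_\rho$. Put
\[
g(C,d)=g(C,0)\vee\bigvee_{x}\big(g(C\vee x,d-1)\wedge g(C\vee\neg x,d-1)\big).
\]
Then $g(\bot,d)$ satisfies the hypothesis of Proposition~\ref{prop:lp}. We
obtain loss $1$ in time $n^{O(d)}$ times a polynomial, although a proof may use
$2^d$ rules.

\section{Directions for future work}

\paragraph{Horn rules.}
Chaining with Horn rules is computed by a monotone \emph{circuit}, to which
Proposition~\ref{prop:lp} does not apply. The core of the problem is then easy
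to state. Given a monotone circuit, distinguish the case in which setting some
$k$ inputs to $1$ forces the output to $1$, from the case in which there are
$2k$ disjoint sets of inputs, each forcing the output to $0$ when set to $0$.
Is there a polynomial-time algorithm? Our reductions do not answer this, and
Theorem~\ref{thm:lpn} does not appear to carry over to the rationals.

\paragraph{Calls and running time.}
The first implementation of Lemma~\ref{lem:cut} makes few calls, but enumerates
subsets of the rules between them. The second pays a factor of $\log N$ in the
exponent. It would be interesting to achieve running time
$2^{O(\sqrt{N/\alpha})}$ times a polynomial.

\appendix

\section{Construction of the sparse encodings}\label{app}

We concatenate a Parvaresh--Vardy code~\cite{pv}, analyzed as in~\cite{guv},
with the pairwise independent sampler of Chor and Goldreich~\cite{cg}. We use
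two standard facts about finite fields of characteristic two. An irreducible
polynomial of a given degree can be constructed~\cite{shoup}, and the roots of a
univariate polynomial can be found~\cite{berlekamp}, in deterministic time
polynomial in the degree and the logarithm of the field size.

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Let $g$ be the power of two in $[12s\ell,24s\ell)$, and put $q=32g^s$ and
$h=q/g$. Fix an irreducible $\pi\in\F_q[X]$ of degree $\ell$. View $x$ as the
coefficient vector of a polynomial $p\in\F_q[X]$ of degree less than $\ell$, and
let $p_i=p^{h^i}\bmod\pi$ for $0\le i<s$. Identify $\F_q^s$ with
$\F_\Lambda^2$. For $a\in\F_q$, let $(c_a,d_a)\in\F_\Lambda^2$ correspond to
$(p_0(a),\dots,p_{s-1}(a))$. Identify $[N]$ with
$\F_q\times\F_q\times\F_\Lambda$, and define
\[
S_{x,r}=\{(a,\tau,c_a+\tau d_a+r):a,\tau\in\F_q\}.
\]
These sets have size $q^2$, and for fixed $x$ they partition $[N]$. To decode,
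we try each $r$ and shift $T$ accordingly. So assume that $r=0$.

Call $a$ \emph{good} if $T$ contains at most $\frac34q\Lambda$ points with first
coordinate $a$. Since $|T|\le N/2$, at least $q/3$ values are good. Fix a good
$a$ and choose $(c,d)\in\F_\Lambda^2$ uniformly. The $q$ events
$(a,\tau,c+\tau d)\in T$ are pairwise independent. The number that occur has
mean at most $3q/4$ and variance at most $q/4$. By Chebyshev's inequality, all
of them occur with probability at most $4/q$.

Let $W\subseteq\F_q\times\F_q^s$ consist of the triples $(a,c,d)$ for which $a$
is good and all these events occur. Then $|W|\le4q^s$, and $W$ can be found by
enumeration. There are $(q/4)h^s=8q^s$ monomials in $X,Y_0,\dots,Y_{s-1}$ with
degree less than $q/4$ in $X$ and less than $h$ in each $Y_i$. Linear algebra
therefore finds a nonzero combination $Q$ of them that vanishes on $W$.

Suppose that $S_{x,0}\subseteq T$. Then $Q(X,p_0(X),\dots,p_{s-1}(X))$ vanishes
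at every good $a$. Its degree is less than $q/4+sh\ell\le q/3$, so it is the
zero polynomial. This remains true after we divide $Q$ by the largest power of
$\pi(X)$ that divides it. Having done so, consider
\[
Q^*(Z)=Q(X,Z,Z^h,\dots,Z^{h^{s-1}})\bmod\pi(X)
\]
as a polynomial over the field $\F_q[X]/(\pi)$. Distinct monomials in the $Y_i$
give distinct powers of $Z$, so $Q^*$ is nonzero. Its degree is less than
$h^s\le N^2$, and $p$ is one of its roots. We find all the roots, and keep those
that correspond to a string $x$ with $S_{x,0}\subseteq T$. Since $q^s\le N^2$
and $s\ell\le N$, every step takes time polynomial in $N$, with an exponent
independent of $s$.
\end{proof}

\end{document}
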